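# Shallow Networks Behind a Fixed Window: Gaussian Decay and Global Approximation in Modulation Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abdeljawad and Cordero introduced shallow networks whose neurons are multiplied by translates of a window. We ask whether the window has to move. For a positive, radial, log-concave window on $\mathbf R^d$, $d\ge2$, we prove that one fixed copy approximates the unit ball of a frequency-weighted Feichtinger algebra uniformly if and only if it has Gaussian decay. Faster decay fails, and so does slower decay, whatever the activation functions. For the Gaussian architecture with centres in any bounded set, the worst-case $H^n(\mathbf R^d)$ error on $M^1_{1\otimes v_{n+s}}$ has exact order $N^{-\min(s,1)/2}$. For the window $e^{-\langle x\rangle^\alpha}$ with $\alpha\ne2$, a single bump at distance $R$ already requires $cR^{(d-1)|\alpha-2|/2}$ neurons, and this exponent is sharp for $\alpha>2$. Within this family, only the Gaussian avoids the curse of dimensionality.

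## 1 Introduction

Shallow neural networks are dense in the continuous functions on a compact set [6]. Under a moment condition on the Fourier transform of the target they converge at the rate $N^{-1/2}$ in every dimension [3], also in Sobolev norms [17]. On the whole space the picture changes, because a nonzero ridge function is not integrable when $d\ge2$. One must either weight the error, as in [2], or localize the neurons.

Abdeljawad and Cordero [1] localize the neurons. Their dictionary is
$$
\mathbb D_\Omega=\{x\mapsto\psi(\eta\cdot x+b)\,\phi(x-y):\ \eta\in\mathbf R^d,\ b\in\mathbf R,\ y\in\Omega\},\qquad \psi=\sigma\,\varphi(\cdot-t), \tag{1.1}
$$
where $\sigma$ is an activation function and $\varphi,\phi$ are windows. Write $\Sigma_N(\mathbb D_\Omega)$ for the linear combinations of $N$ atoms. Theorem 25 of [1] states that
$$
\inf_{g\in\Sigma_N(\mathbb D_\Omega)}\|f-g\|_{W^{n,r}(\mathbf R^d)}\le CN^{-1/2}\|f\|_{M^1_{1\otimes v_{n+1}}} \tag{1.2}
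$$
for a *bounded* set $\Omega$ of centres. The norm on the right is translation invariant. So (1.2), with $C$ independent of $f$, says that windows sitting near the origin reproduce a signal arbitrarily far away without additional neurons.

The integral representation used in [1] involves all centres $y\in\mathbf R^d$, so it does not yield (1.2). Hu, Liu, Liu and Shen [10] pointed out that compactly supported windows obstruct such a statement. They obtained a global estimate in dimension one by letting the centres range over the whole line. A support argument says nothing about positive windows, such as the Gaussian used in the experiments of [1]. This leaves three questions.

1. Which positive windows can stay where they are?
2. When the window can stay, what is the exact rate?
3. When it cannot, how does the cost of a signal grow with its distance from the window?

The mechanism behind our answers is simple. If $\phi=e^{-V}$ with $V$ convex, multiplication by the ridge function $e^{\nabla V(a)\cdot x}$ moves the maximum of $\phi$ to $a$. For $V=\langle x\rangle^\alpha$, the resulting bump has transversal width $|a|^{1-\alpha/2}$, which stays of unit size only when $\alpha=2$. Most of the work lies in showing that no cancellation between neurons can repair the wrong width.

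**Earlier work.** Dimension-independent rates in modulation spaces with moving windows appear in [14, 1]. The weighted estimates of [2] concern Barron targets, which are bounded, whereas here the ridge sum must follow the rapidly growing function $f/\phi$. Maiorov [13] proved lower bounds for arbitrary ridge profiles on a ball. Eldan and Shamir [7] treat ridge sums multiplied by a band-limited function as $d\to\infty$. Bortolotto, Ganacim and Oliveira [4] do so for the Gaussian measure, with a bound on the norms of the profiles. We know of no previous proof of (1.2) for any window, and of no previous characterization of the windows that can be kept fixed.

Several tools below are borrowed. Differential operators that annihilate ridge functions are classical, see [12], and the scale $N^{1/(d-1)}$ is that of [13]. Producing polynomials by finite differences in the inner weights goes back at least to [11], and [5] uses finite differences for translates of a Gaussian. Cutoffs made of iterated convolutions are standard [9]. Our sampling lemma is Maurey's argument [15], with probabilities adapted to costs as in randomized multilevel Monte Carlo [16].

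### 1.1 Main Contributions

Let $\mathcal R_N$ be the set of products of $\phi$ with a sum of $N$ ridge functions with arbitrary profiles. All our lower bounds hold for such sums, with no restriction on the coefficients.

**1. Characterization of the Windows.** Let $\phi$ be positive, radial, log-concave and integrable, and let $s>0$. Theorem 15 shows that $\mathcal R_N$ approximates the unit ball of $M^1_{1\otimes v_s}$ uniformly in $L^2(\mathbf R^d)$ if and only if
$$
e^{-C|x|^2}\le\phi(x)\le e^{-c|x|^2}\qquad\text{for large }|x|.
$$

**2. Exact Rates for the Gaussian Architecture.** Take Gaussian windows in (1.1), any nonempty bounded $\Omega$, and for instance $\sigma=\tanh$, or $\sigma=\mathrm{ReLU}$ and $n\le1$. By Corollary 12,
$$
\sup_{\|f\|_{M^1_{1\otimes v_{n+s}}}\le1}\ \inf_{g\in\Sigma_N(\mathbb D_\Omega)}\|f-g\|_{H^n(\mathbf R^d)}\asymp N^{-\min(s,1)/2},\qquad s>0 .
$$
Thus (1.2) is true in this case, even with one centre, and no activation allows a smaller exponent than $n+1$. With free profiles, spatial decay can replace smoothness one for one.

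**3. The Curse of Dimensionality for Other Windows.** For $\phi=e^{-\langle x\rangle^\alpha}$ with $\alpha\neq2$, Theorem 16 shows that a fixed bump at distance $R$ needs at least $cR^{(d-1)|\alpha-2|/2}$ ridge functions. For $\alpha>2$ this order is also sufficient. Consequently the rate $N^{-1/2}$ requires a spatial weight of order at least $(d-1)|\alpha-2|/4$, however smooth the targets are.

These results concern the number of neurons. The constants depend on $d$, and the constructions use large coefficients.

### 1.2 Organization of Paper

Section 2 fixes the setting and proves the sampling lemma. Section 3 constructs test functions orthogonal to a given network and derives three local obstructions. Section 4 contains the exact rates, and Section 5 contains the characterization and the curse of dimensionality. Appendix A verifies our hypothesis on the activation.

## 2 Preliminaries

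**Notations.** Throughout, $d\ge2$, $n\ge0$ is an integer and $2\le r<\infty$. We write $\langle x\rangle=(1+|x|^2)^{1/2}$, $v_s=\langle\cdot\rangle^s$, $x=(x_1,x')$, $T_af=f(\cdot-a)$ and $\hat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$. The dot product is bilinear on $\mathbf C^d$. Coefficients are complex; for real targets and real atoms one may take real parts. Positive constants $c,C$ may change from line to line. A function outside a normed space has norm $+\infty$ there. For normed spaces $X,Y$ and a set of functions $\mathcal A$, put
$$
\mathcal E(X,\mathcal A)_Y=\sup_{\|f\|_X\le1}\operatorname{dist}_Y(f,\mathcal A).
$$

### 2.1 Modulation Spaces

Fix a real $\chi\in C_c^\infty(\mathbf R^d)$ with $\sum_{a\in\mathbf Z^d}T_a\chi=1$. The (quasi-)norm of $M^{p,q}_{v_{s_1}\otimes v_{s_2}}$ is the mixed $L^{p,q}$ norm of
$$
(a,\xi)\mapsto\langle a\rangle^{s_1}\langle\xi\rangle^{s_2}\,\widehat{fT_a\chi}(\xi).
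$$
We abbreviate $M^1_{s_1,s_2}=M^{1,1}_{v_{s_1}\otimes v_{s_2}}$, where $s_1,s_2\ge0$. The amalgam estimate for the short-time Fourier transform [8, Theorem 12.2.1] gives
$$
\sum_{a\in\mathbf Z^d}\langle a\rangle^{s_1}\int\langle\xi\rangle^{s_2}\,|\widehat{\chi T_{-a}f}(\xi)|\,d\xi\le C\|f\|_{M^1_{s_1,s_2}}. \tag{2.1}
$$
For fixed $\beta\in C_c^\infty$, the function $e^{i\xi\cdot x}T_a\beta$ has (quasi-)norm at most $C\langle a\rangle^{s_1}\langle\xi\rangle^{s_2}$ in each of these spaces.

### 2.2 Networks and Windows

**Definition 1.** Given a positive continuous window $\phi$ and a nonempty set $\Omega\subset\mathbf R^d$, let
$$
\mathcal R_N(\Omega)=\Big\{\sum_{j=1}^Nh_j(\omega_j\cdot x)\,\phi(x-y_j):\ h_j\in L^1_{\rm loc}(\mathbf R),\ \omega_j\in S^{d-1},\ y_j\in\Omega\Big\},
$$
and $\mathcal R_N=\mathcal R_N(\{0\})$.

Clearly $\Sigma_N(\mathbb D_\Omega)\subset\mathcal R_N(\Omega)$. For $a,\kappa\in\mathbf R^d$ we define the *tilted window*
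$$
\Phi_{a,\kappa}(u)=e^{\kappa\cdot u}\,\phi(a+u)/\phi(a).
$$

**Condition (G).** The window is $\phi=e^{-V}$, where $V$ is real and smooth, $\nabla^2V\ge cI$, and every derivative of $V$ of order at least two is bounded.

Such a window need not be radial. Under (G), $\nabla V$ is a bi-Lipschitz bijection of $\mathbf R^d$, and we write $\Phi_a=\Phi_{a,\nabla V(a)}$. Taylor's formula gives, uniformly in $a$,
$$
e^{-C|u|^2}\le\Phi_a(u)\le1,\qquad |\partial^\mu\Phi_a(u)|\le C_\mu e^{-c|u|^2},\qquad |\partial^\mu(1/\Phi_a)(u)|\le C_\mu\langle u\rangle^{|\mu|}/\Phi_a(u). \tag{2.2}
$$

**Condition (E).** The profile $\psi$ belongs to $W^{n,\infty}_{\rm loc}(\mathbf R)$, and there are functions $\psi_k(u)=c_k\psi(\eta_ku+b_k)$ such that, for $0\le l\le n$,
$$
\psi_k^{(l)}(u)\to e^u\quad\text{a.e.},\qquad |\psi_k^{(l)}(u)|\le Ce^{C|u|}.
$$

Appendix A shows that (E) holds when $\varphi$ is Gaussian and $\sigma$ is one of the usual activations.

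### 2.3 Variation Spaces and Sampling with Costs

The space $Y=W^{n,r}(\mathbf R^d)$ is isometric to a closed subspace of an $L^r$ space, so it has type 2. That is, independent centred $Y$-valued random variables satisfy $\mathbb E\|\sum Z_i\|^2\le C\sum\mathbb E\|Z_i\|^2$.

Let $\mathcal A_k\subset Y$, $k\ge1$, be nonempty sets, invariant under scalar multiplication, with $\mathcal A_k+\mathcal A_l\subset\mathcal A_{k+l}$. For $0\le\vartheta\le1$, let $\|\cdot\|_{\mathcal K_\vartheta}$ be the gauge of the closed convex hull of
$$
\bigcup_{k\ge1}\{u\in\mathcal A_k:\ \|u\|_Y\le k^{-\vartheta/2}\}.
$$

**Lemma 2.** For all $N\geq1$, $\operatorname{dist}_Y(f,\mathcal A_N)\le CN^{-\vartheta/2}\|f\|_{\mathcal K_\vartheta}$.

*Proof.* By homogeneity and continuity, we may assume that $f=\sum u_i$ is a finite sum with $0\ne u_i\in\mathcal A_{k_i}$ and $\sum\|u_i\|k_i^{\vartheta/2}\le1$. Discarding the terms with $k_i>N$ costs at most $N^{-\vartheta/2}$. The remaining terms satisfy $\sum\|u_i\|k_i^{1/2}\le B:=N^{(1-\vartheta)/2}$.

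Let $X_i$ be independent Bernoulli variables with means
$$
\pi_i=\min\Big\{1,\frac{N\|u_i\|}{3Bk_i^{1/2}}\Big\},
$$
and put $g=\sum X_iu_i/\pi_i$. Then $\mathbb Eg$ is the sum of the remaining terms, and
$$
\mathbb E\sum X_ik_i\le\frac N3,\qquad
\mathbb E\|g-\mathbb Eg\|^2\le C\sum_{\pi_i<1}\frac{\|u_i\|^2}{\pi_i}\le\frac{3CB^2}{N}=3CN^{-\vartheta}.
$$
By Markov's inequality, with probability at least $1/3$ we have both $g\in\mathcal A_N$ and $\|g-\mathbb Eg\|^2\le9CN^{-\vartheta}$. ∎

## 3 Test Functions for Sums of Ridge Functions

In this section we consider functions
$$
g=\phi\,G,\qquad G(x)=\sum_{j=1}^Ne^{y_j\cdot x}h_j(\omega_j\cdot x), \tag{3.1}
$$
and call the complex lines $y_j+\mathbf C\omega_j$ the *lines of $g$*. Elements of $\mathcal R_N$ have this form with $y_j=0$. If $\phi=e^{-|x|^2/2}$, then elements of $\mathcal R_N(\Omega)$ have this form with $y_j\in\Omega$, because $\phi(x-y)=\phi(x)e^{y\cdot x-|y|^2/2}$.

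**Lemma 3.** Let the polynomial $P$ vanish on the lines of $g$. Let $a,\kappa,\xi\in\mathbf R^d$, $\ell>0$ and $A(\zeta)=P(\kappa+i\xi+\zeta/\ell)$. If $F=A(-\partial)\gamma$ with $\gamma\in C_c^{\deg P}(\mathbf R^d)$, then
$$
\int g(a+\ell u)\,e^{-i\ell\xi\cdot u}\,\frac{F(u)}{\Phi_{a,\kappa}(\ell u)}\,du=0 .
$$

*Proof.* In the sense of distributions,
$$
P(\partial)[e^{y\cdot x}h(\omega\cdot x)]=e^{y\cdot x}\,[P(y+\omega\tfrac{d}{dt})h](\omega\cdot x).
$$
Hence $P(\partial)G=0$. So $w(u)=e^{-\ell(\kappa+i\xi)\cdot u}G(a+\ell u)$ satisfies $A(\partial)w=0$. The integral in the statement is $\phi(a)\int w\,A(-\partial)\gamma=0$. ∎

Let $\gamma_m$ be the density of the sum of $4m$ independent vectors, each uniform on $[-(2m)^{-1/2},(2m)^{-1/2}]^d$. It belongs to $C^{4m-2}$, is supported in $|u|\le\sqrt{8dm}$, and has mean zero and covariance $\frac23I$. With $\operatorname{sinc}w=\sin w/w$,
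$$
\hat\gamma_m(\zeta)=\prod_{i=1}^d\operatorname{sinc}^{4m}\big(\zeta_i/\sqrt{2m}\big).
$$

**Lemma 4.** For all $\zeta\in\mathbf C^d$,
$$
|\hat\gamma_m(\zeta)|\le e^{|\operatorname{Im}\zeta|^2}\Big(1+\frac{|\zeta|^2}{6m}\Big)^{-2m}. \tag{3.2}
$$
Suppose that $m\ge d+n$, $K\ge1$, $0<\theta\le1$, and that $A$ is a polynomial with
$$
A(0)=1,\qquad |A(\zeta)|\le K\Big(1+\frac{\theta^2|\zeta|^2}{6m}\Big)^m\quad(\zeta\in\mathbf C^d). \tag{3.3}
$$
Then $F=A(-\partial)\gamma_m$ satisfies, for $|\mu|\le n$ and with $C=C(d,n)$,
$$
|\partial^\mu\gamma_m(u)|\le Ce^{-|u|^2/4},\qquad|\partial^\mu(F-\gamma_m)(u)|\le CK\theta\,e^{-|u|^2/4}.
$$

*Proof.* For real $x$ we have $(1+x^2/3)\sin^2x\le x^2$. This is trivial if $x^2\ge3/2$. Otherwise it follows from the Laurent series $\sin^{-2}x=x^{-2}+\frac13+\cdots$, whose coefficients are nonnegative.

For $w=x+iy$ we have $|\sin w|^2=\sin^2x+\sinh^2y$, and therefore
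$$
|\operatorname{sinc}w|^2\Big(1+\frac{|w|^2}3\Big)\le\frac{x^2+\sinh^2y}{x^2+y^2}+\frac{y^2}3+\frac{\sinh^2y}3\le\frac{\sinh^2y}{y^2}\Big(1+\frac{2y^2}3\Big)\le e^{y^2}.
$$
Taking products proves (3.2).

Apply the Schwarz lemma to $z\mapsto A(z\zeta)-1$ on the disc $|z|\le1/\theta$. This gives
$$
|A(\zeta)-1|\le2K\theta\big(1+|\zeta|^2/(6m)\big)^m .
$$
Since $(1+t/m)^m$ increases with $m$, the Fourier transform of $\partial^\mu(F-\gamma_m)$ is bounded by
$$
2K\theta\,|\zeta|^{|\mu|}\Big(1+\frac{|\zeta|^2}{6m}\Big)^{-m}e^{|\operatorname{Im}\zeta|^2}\le CK\theta\,(1+|\zeta|^2)^{-d}e^{|\operatorname{Im}\zeta|^2}.
$$
Shifting the contour in the inversion formula to $\operatorname{Im}\zeta=u/2$ gives the second estimate. The first follows in the same way from (3.2). ∎

We shall also use that $(1+t)^2\le(1+1/m)(1+mt^2)$, which implies
$$
(1+t)^{2m}\le e\,(1+mt^2)^m. \tag{3.4}
$$

**Lemma 5.** Let $Z\subset\mathbf C^k$ be either a set of at most $N$ points, with $k=d-1$, or a union of at most $N$ complex affine lines, with $k=d$. There are an integer $m$ with $d\le m\le CN^{1/(d-1)}$ and a polynomial $S$ of degree less than $2m$ with the following properties, where $Q=[-1+\delta,1-\delta]^k$.

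1. $S=0$ on $Z$, $S\ge0$ on $\mathbf R^k$, and $S\le1$ on $[-1,1]^k$.
2. The set $E=\{x\in Q:S(x)\ge\delta\}$ has measure at least $\delta$.
3. $|S(x+\zeta)|\le(1+C|\zeta|)^{2m}$ for $x\in Q$ and $\zeta\in\mathbf C^k$.

The constants $C$ and $\delta\in(0,1/2)$ depend only on $d$.

*Proof.* Let $\nu=\lceil(2dN)^{1/(d-1)}\rceil$ and $m=k\nu$. The polynomials of degree less than $\nu$ in each variable form a space of dimension $\nu^k$. Vanishing at a point is one linear condition, and vanishing on a line is at most $d\nu$ conditions. So the subspace vanishing on $Z$ has dimension at least $\nu^k/2$.

Let $(q_i)$ be an orthonormal basis of this subspace for the product Chebyshev probability density $\varrho$ on $[-1,1]^k$. Put
$$
S(\zeta)=(2\nu)^{-k}\sum_iq_i(\zeta)\,\overline{q_i(\bar\zeta)}.
$$
The sum $\sum|q_i(x)|^2$ is at most the corresponding sum for the full space. The univariate orthonormal Chebyshev polynomials are bounded by $\sqrt2$, so the latter sum is at most $(2\nu)^k$ on the cube. This proves (1).

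By Hölder's inequality and $S^3\le S$ on the cube,
$$
2^{-k-1}\le\int S\varrho\le\|\varrho\|_{3/2}\Big(\int_{[-1,1]^k}S\Big)^{1/3}.
$$
Since $\varrho\in L^{3/2}$ and $S\le1$, this proves (2) for small $\delta$.

The Bernstein–Walsh inequality states that a univariate polynomial of degree $l$, bounded by $1$ on $[-1,1]$, is bounded at $z\in\mathbf C$ by $J(z)^l$, where $J(z)=\max_\pm|z\pm\sqrt{z^2-1}|$. The function $J$ equals $1$ on $[-1,1]$, is locally Lipschitz away from $\pm1$, and grows linearly. Hence $J(x+z)\le1+C|z|$ for real $|x|\le1-\delta$. Applying this in each variable proves (3). ∎

The first obstruction concerns a time-frequency shift that lies far from all the lines of the network.

**Proposition 6 (Windows of Gaussian Type).** Assume (G). Let $\beta\in C_c^\infty(B(0,2))$ satisfy $0\le\beta\le1$ and $\beta=1$ on $B(0,1)$. There are $C_0\ge2$ and $c_0>0$ with the following property. If $g$ has the form (3.1) and $z=\nabla V(a)+i\xi$ has distance at least $C_0\sqrt N$ from every line of $g$, then
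$$
\|e^{i\xi\cdot(x-a)}T_a\beta-g\|_{W^{n,r}(B(a,C_0\sqrt N))}\ge c_0\langle\xi\rangle^n.
$$

*Proof.* By (2.2) we can fix $\ell\le(2d)^{-1/2}$ such that $1\le1/\Phi_a(\ell u)\le e^{|u|^2/8}$ for all $a$ and $u$. For each $j$ choose a linear form $\lambda_j$ of norm one on $\mathbf C^d$ with $\lambda_j(\omega_j)=0$ and $|\lambda_j(z-y_j)|\ge C_0\sqrt N$. Put
$$
A(\zeta)=\prod_{j=1}^N\Big(1-\frac{\lambda_j(\zeta)^2}{\ell^2\lambda_j(z-y_j)^2}\Big).
$$
Then $P(\zeta)=A(\ell(\zeta-z))$ vanishes on the lines of $g$, and $|A(\zeta)|\le(1+|\zeta|^2/(\ell^2C_0^2N))^N$. So, for large $C_0$, (3.3) holds with
$$
m=N+d+n,\qquad K=1,\qquad\theta=\sqrt{6(1+d+n)}/(\ell C_0).
$$

Let $F=A(-\partial)\gamma_m$ and $H(u)=F(u)/\Phi_a(\ell u)$. Lemma 4 and (2.2) give $\|H\|_{W^{n,r'}}\le C$, where $1/r+1/r'=1$. By Chebyshev's inequality, $\gamma_m$ has mass at least $2/3$ in $|u|\le\sqrt{2d}$. Hence
$$
\operatorname{Re}\int\beta(\ell u)H(u)\,du\ge\tfrac23-C\theta\ge\tfrac12
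$$
if $C_0$ is large. We may also assume that $\ell\operatorname{supp}H\subset B(0,C_0\sqrt N)$.

Let $w=e^{i\xi\cdot(x-a)}T_a\beta-g$. Apply Lemma 3, integrate by parts $n$ times if $|\xi|\ge1$, and use Hölder's inequality. This gives
$$
\frac12\le\Big|\int w(a+\ell u)H(u)e^{-i\ell\xi\cdot u}du\Big|\le C\langle\xi\rangle^{-n}\|w\|_{W^{n,r}(B(a,C_0\sqrt N))}.\qquad∎
$$

The next two obstructions occur when the tilted window is too wide or too narrow by a factor $L$.

**Proposition 7 (Wide Windows).** There are $c>0$ and $\beta_1\in C_c^\infty$, depending only on $d$, with the following property. Suppose that $e^{-1}\le\Phi_{a,\kappa}\le e$ on $B(0,L)$ for some $a,\kappa\in\mathbf R^d$. If $1\le N\le cL^{d-1}$, then
$$
\|T_a\beta_1-g\|_{L^2(B(a,L))}\ge c\qquad\text{for all }g\in\mathcal R_N .
$$

*Proof.* Apply Lemma 5 to the lines $-i\kappa+\mathbf C\omega_j$. Then $P(\zeta)=S(i(\zeta-\kappa))$ vanishes on the lines of $g$. For $x\in Q$ and real $\xi$, use property (1) if $|\xi|\le\delta$ and property (3) otherwise. With a constant $C_1\ge1$ this gives
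$$
0\le S(x+\xi)\le(1+C_1|\xi|^2)^m. \tag{3.5}
$$

Let $\Lambda=\sqrt{6C_1m}$ and $k_\Lambda(\xi)=\Lambda^d\hat\gamma_m(\Lambda\xi)\ge0$. Define $\gamma$ by $\hat\gamma=\mathbf 1_Q*k_\Lambda$. Then $\gamma$ is a smooth function times $\gamma_m(\cdot/\Lambda)$. It is supported in $|u|\le\Lambda\sqrt{8dm}\le Cm$, and $Cm<L$ if $c$ is small. Put $F=S(-i\partial)\gamma$, so that $\hat F=S\hat\gamma\ge0$.

By (3.2), (3.5) and $m\ge d$, for $x\in Q$ we have
$$
S(x+\xi)k_\Lambda(\xi)\le\Lambda^d\Big(1+\frac{\Lambda^2|\xi|^2}{6m}\Big)^{-m}\le C\Lambda^d\langle\Lambda\xi\rangle^{-2d}.
$$
So $\hat F$ is at most the convolution of $\mathbf 1_Q$ with the right-hand side. As $2d>d+1$, it follows that $\|\hat F\|_\infty+\int\langle\xi\rangle\hat F\le C$. Hence $\|F\|_2+\|\nabla F\|_\infty\le C$.

On the other hand, $\hat\gamma_m(\xi)\ge1-|\xi|^2/3$. So $\hat\gamma$ is bounded below on $Q$ by a positive constant depending only on $d$. By property (2), $F(0)=(2\pi)^{-d}\int\hat F\ge2c_1$ with $c_1=c_1(d)>0$. Therefore $\operatorname{Re}F\ge c_1$ on a ball $B(0,c_2)$, with $c_2=c_2(d)>0$.

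Choose a nonzero $\beta_1\ge0$ supported in that ball. Lemma 3, with $\ell=1$ and $\xi=0$, gives
$$
\frac{c_1}e\int\beta_1\le\Big|\int\big(\beta_1(u)-g(a+u)\big)\frac{F(u)}{\Phi_{a,\kappa}(u)}du\Big|\le C\|T_a\beta_1-g\|_{L^2(B(a,L))}.\qquad∎
$$

For a convex function $U$ of one variable, $U'$ denotes the right derivative. Fix a radial $\beta_2\in C_c^\infty$ that equals $1$ on $B(0,2+\sqrt d)$.

**Proposition 8 (Narrow Windows).** Let $\phi=e^{-U(|x|)}$ with $U$ convex and nondecreasing, and let $R\ge d+2$ and $L\ge1$. Suppose that, for all $\rho$ in a set $I\subset[R-1,R+1]$ of measure at least $1$, the number $\ell_\rho=LR/U'(\rho)$ satisfies
$$
\ell_\rho\le\frac1{16L},\qquad|U'(\rho+\tau)-U'(\rho)|\le\frac{|\tau|}{8\ell_\rho^2}\quad\text{for }|\tau|\le\ell_\rho\sqrt L. \tag{3.6}
$$
Then $\operatorname{dist}_{L^2}(T_{Re_1}\beta_2,\mathcal R_N)\ge c$ whenever $1\le N\le cL^{d-1}$. Here $c>0$ depends only on $d$.

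*Proof.* Let $g\in\mathcal R_N$. Apply Lemma 5 to the points $R\omega_j'/\omega_{j,1}$, for those $j$ with $\omega_{j,1}\ne0$. The homogeneous polynomial
$$
P(\zeta)=\zeta_1^{2m}S(R\zeta'/\zeta_1)
$$
is divisible by $\zeta_1$, so it vanishes on all the lines of $g$.

Let $X$ be the set of points
$$
a=\rho\,\frac{(R,\upsilon)}{|(R,\upsilon)|},\qquad\rho\in I,\ \upsilon\in E .
$$
Polar coordinates show that $|X|$ is bounded below by a positive constant depending only on $d$. Moreover $|a-Re_1|\le1+\sqrt d$ on $X$. Fix $a\in X$, and put $\ell=\ell_\rho$ and $\kappa=U'(\rho)a/\rho$.

We first estimate the tilted window. For $|h|\le\ell\sqrt L$, the number $\tau=|a+h|-\rho$ satisfies $|\tau|\le|h|$ and
$$
a\cdot h/\rho\le\tau\le a\cdot h/\rho+|h|^2/(2\rho).
$$
Also $U'(\rho)/(2\rho)\le L/\ell\le1/(16\ell^2)$. Convexity and (3.6) give
$$
0\le U(|a+h|)-U(\rho)-\kappa\cdot h\le\frac{\tau^2}{16\ell^2}+\frac{U'(\rho)}{2\rho}|h|^2\le\frac{|h|^2}{8\ell^2}. \tag{3.7}
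$$
Thus $1\le1/\Phi_{a,\kappa}(\ell u)\le e^{|u|^2/8}$ for $|u|\le\sqrt L$.

Next we estimate $P$ near $\kappa$. Since $R\kappa'/\kappa_1=\upsilon$,
$$
\frac{P(\kappa+\zeta)}{P(\kappa)}=\frac1{S(\upsilon)}\Big(1+\frac{\zeta_1}{\kappa_1}\Big)^{2m}S\Big(\upsilon+\frac{R\zeta'-\upsilon\zeta_1}{\kappa_1+\zeta_1}\Big).
$$
By Lemma 5, the modulus of this is at most $\delta^{-1}(1+CR|\zeta|/\kappa_1)^{2m}$. We have $\kappa_1\ge U'(\rho)/2=LR/(2\ell)$. Hence $A(\zeta)=P(\kappa+\zeta/\ell)/P(\kappa)$ satisfies
$$
|A(\zeta)|\le\delta^{-1}(1+C|\zeta|/L)^{2m}.
$$
By (3.4), condition (3.3) holds with $K=e/\delta$ and $\theta=Cm/L$. Taking $c$ small makes $\theta$ as small as we wish and ensures $8dm\le L$.

Let $H=(A(-\partial)\gamma_m)/\Phi_{a,\kappa}(\ell\,\cdot)$. It is supported in $|u|\le\sqrt L$. Lemma 4 with $n=0$ gives
$$
|H(u)|\le Ce^{-|u|^2/8},\qquad\operatorname{Re}\int H\ge1-C\theta\ge\tfrac12 .
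$$
The function $f=T_{Re_1}\beta_2$ equals $1$ on $a+\ell\operatorname{supp}H$. By Lemma 3,
$$
\frac12\le\Big|\int(f-g)(a+\ell u)H(u)\,du\Big|\le C\,\mathcal M(f-g)(a),
$$
where $\mathcal M$ is the Hardy–Littlewood maximal operator. This holds for every $a\in X$, and $\mathcal M$ is bounded on $L^2$. So $|X|^{1/2}\le C\|f-g\|_2$. ∎

## 4 Convergence Rates for Windows of Gaussian Type

Throughout this section $Y=W^{n,r}(\mathbf R^d)$ and $s_1,s\ge0$.

**Theorem 9 (Global Approximation with One Centre).** Assume (G), and let $\Omega\neq\emptyset$.

(a) If $\psi$ satisfies (E), then $\mathcal E\big(M^1_{0,n+s},\Sigma_N(\mathbb D_\Omega)\big)_Y\le CN^{-\min(s,1)/2}$.

(b) We have $\mathcal E\big(M^1_{s_1,n+s},\mathcal R_N(\Omega)\big)_Y\le CN^{-\min(s_1+s,1)/2}$.

*Proof.* Translates of $\phi$ satisfy (G), so we may assume $\Omega=\{0\}$. In case (a), put $s_1=0$ and let $\mathcal A_k$ be the closure of $\Sigma_k(\mathbb D_\Omega)\cap Y$ in $Y$. In case (b), let $\mathcal A_k$ be the closure of $\mathcal R_k\cap Y$. Put $\vartheta=\min(s_1+s,1)$. By Lemma 2, it suffices to prove
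$$
\|f\|_{\mathcal K_\vartheta}\le C\|f\|_{M^1_{s_1,n+s}}. \tag{4.1}
$$

In both cases $e^{\kappa\cdot x}\phi\in\mathcal A_1$ for every real $\kappa$. In case (a) this follows from (E) and dominated convergence for $\kappa\ne0$, and by continuity for $\kappa=0$. In case (b) we also have $e^{i\kappa\cdot x}\phi\in\mathcal A_1$.

*Step 1: Expansion in tilted windows.* With $\kappa=\nabla V(a)$, put
$$
\Psi_{a,\xi}(x)=e^{i\xi\cdot(x-a)}\Phi_a(x-a)=\phi(a)^{-1}e^{(\kappa+i\xi)\cdot(x-a)}\phi(x).
$$
By (2.2), $\|\Psi_{a,\xi}\|_Y\le C\langle\xi\rangle^n$. For $a\in\mathbf Z^d$, let $c_a$ be $(2\pi)^{-d}$ times the Fourier transform of $\chi T_{-a}f/\Phi_a$.

Take $\tilde\chi\in C_c^\infty$ equal to $1$ on $\operatorname{supp}\chi$. By (2.2), the functions $\tilde\chi/\Phi_a$ form a bounded set in $C_c^\infty$. So convolution with their Fourier transforms is uniformly bounded on $L^1_{v_{n+s}}$. Fourier inversion and (2.1) now give
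$$
f=\sum_{a\in\mathbf Z^d}\int c_a(\xi)\Psi_{a,\xi}\,d\xi,\qquad\sum_a\langle a\rangle^{s_1}\int|c_a(\xi)|\langle\xi\rangle^{n+s}d\xi\le C\|f\|_{M^1_{s_1,n+s}}. \tag{4.2}
$$
The expansion converges absolutely in $Y$.

*Step 2: The cost of one atom.* Let $\exp_K(w)=\sum_{k<K}w^k/k!$. For $0\le l\le n$,
$$
|(\exp-\exp_K)^{(l)}(w)|\le2^{\,l-K}e^{2|w|}. \tag{4.3}
$$
Consider first
$$
\Psi^K(x)=\exp_K\big(i\xi\cdot(x-a)\big)\,\Phi_a(x-a).
$$
This is $e^{\kappa\cdot x}\phi(x)$ times a polynomial of degree less than $K$ in the single variable $\xi\cdot x$. Replacing $\xi\cdot x$ by $(e^{h\xi\cdot x}-1)/h$ produces a combination of the $K$ functions $e^{(\kappa+jh\xi)\cdot x}\phi$, $0\le j<K$. Letting $h\to0$ shows that $\Psi^K\in\mathcal A_K$. By (2.2) and (4.3),
$$
\|\Psi_{a,\xi}-\Psi^K\|_Y\le\langle\xi\rangle^n\,2^{-K}e^{C\langle\xi\rangle^2}.
$$

In case (b) we may instead expand the real exponential and take
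$$
\Psi^K(x)=e^{V(a)-\kappa\cdot a}\,e^{i\xi\cdot(x-a)}\exp_K(\kappa\cdot x)\,\phi(x).
$$
This is a limit of combinations of $e^{i(\xi+jh\kappa)\cdot x}\phi$, $0\le j<K$, so it also lies in $\mathcal A_K$. Convexity gives $V(a)-\kappa\cdot a\le V(0)$, and $|\kappa|\le C\langle a\rangle$. By (4.3), the error is now at most $\langle\xi\rangle^n2^{-K}e^{C\langle a\rangle^2}$.

Put $\lambda=\langle\xi\rangle$ in case (a), and $\lambda=\min(\langle a\rangle,\langle\xi\rangle)$ in case (b). For each $K$ we have found $\Psi^K\in\mathcal A_K$ with
$$
\|\Psi_{a,\xi}-\Psi^K\|_Y\le\langle\xi\rangle^n\,2^{-K}e^{C\lambda^2}. \tag{4.4}
$$

*Step 3: Summation over the degrees.* Choose an integer $K_0\asymp\lambda^2$ with $e^{C\lambda^2}\le2^{K_0/2}$, and let $K_l=2^lK_0$. Then $\Psi_{a,\xi}=\sum_{l\ge0}u_l$, where $u_0=\Psi^{K_0}$ and $u_l=\Psi^{K_l}-\Psi^{K_{l-1}}$. We have $u_l\in\mathcal A_{2K_l}$, and (4.4) gives $\|u_l\|_Y\le C\langle\xi\rangle^n2^{-2^{l-2}}$. Hence
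$$
\|\Psi_{a,\xi}\|_{\mathcal K_\vartheta}\le\sum_l(2K_l)^{\vartheta/2}\|u_l\|_Y\le C\langle\xi\rangle^n\lambda^\vartheta\le C\langle a\rangle^{s_1}\langle\xi\rangle^{n+s}.
$$
The unit ball of $\mathcal K_\vartheta$ is closed, convex and balanced. So we may integrate this bound in (4.2), which proves (4.1). ∎

**Corollary 10 (The Global Estimate for Windows of Gaussian Type).** Assume (G) and (E), and let $\Omega\ne\emptyset$ and $0<p,q<\infty$. Let $s_1=0$ if $p\le1$, and $s_1>d(1-1/p)$ otherwise. Let $s_2=n+1$ if $q\le1$, and $s_2>n+1+d(1-1/q)$ otherwise. Then
$$
\mathcal E\big(M^{p,q}_{v_{s_1}\otimes v_{s_2}},\Sigma_N(\mathbb D_\Omega)\big)_Y\le CN^{-1/2}.
$$

*Proof.* These spaces embed continuously in $M^1_{0,n+1}$, see [1, Theorem 3]. Apply Theorem 9(a) with $s=1$. ∎

These are exactly the indices of [1, Theorem 25]. We now show that the derivative lost in (1.2) cannot be recovered.

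**Theorem 11 (Lower Bounds for All Activations).** Suppose either that (G) holds and $\Omega$ is a point, or that $\phi=e^{-|x|^2/2}$ and $\Omega$ is nonempty and bounded. Then
$$
\mathcal E\big(M^1_{s_1,n+s},\mathcal R_N(\Omega)\big)_Y\ge cN^{-(s_1+s)/2},\qquad
\mathcal E\big(M^1_{0,n+s},\mathcal R_N(\Omega)\big)_Y\ge cN^{-1+1/r}.
$$

*Proof.* In the first case we may again assume $\Omega=\{0\}$. In both cases, every $g\in\mathcal R_N(\Omega)$ has the form (3.1) with $|y_j|\le R_\Omega:=\sup_{y\in\Omega}|y|$. Let $\beta$, $C_0$ and $c_0$ be as in Proposition 6.

Let $\lambda=C_0\sqrt N+R_\Omega$. Choose $a$ with $\nabla V(a)=\lambda e_1$, and let $\xi=\lambda e_2$. For $z=\lambda(e_1+ie_2)$ and every real unit vector $\omega$,
$$
\operatorname{dist}(z,\mathbf C\omega)^2=|z|^2-|z\cdot\omega|^2=2\lambda^2-\lambda^2\big((\omega\cdot e_1)^2+(\omega\cdot e_2)^2\big)\ge\lambda^2 .
$$
So Proposition 6 applies to every $g$. The function $e^{i\xi\cdot(x-a)}T_a\beta$ therefore has distance at least $c_0\lambda^n$ from $\mathcal R_N(\Omega)$. Since $\langle a\rangle\le C\lambda$, its norm in $M^1_{s_1,n+s}$ is at most $C\lambda^{s_1+n+s}$. This proves the first bound.

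For the second bound, take pairwise nonparallel unit vectors $u_1,\dots,u_{2N}\in\mathbf R^d$, and define $a_k$ by $\nabla V(a_k)=\Lambda u_k$. Choose $\Lambda$ so large that the balls $B(a_k,C_0\sqrt N)$ are disjoint, and that no line $y+\mathbf C\omega$ with $|y|\le R_\Omega$ passes within $C_0\sqrt N$ of two of the points $\Lambda u_k$.

The function $f=\sum_kT_{a_k}\beta$ has norm at most $CN$ in $M^1_{0,n+s}$. For each $g$, Proposition 6 applies with $\xi=0$ in at least $N$ of the balls. Hence $\|f-g\|_Y\ge c_0N^{1/r}$. ∎

Theorems 9 and 11 together give the following.

**Corollary 12 (Exact Orders).** Under the hypotheses of Theorem 11,
$$
\mathcal E\big(M^1_{s_1,n+s},\mathcal R_N(\Omega)\big)_Y\asymp N^{-(s_1+s)/2}\qquad\text{if }s_1+s\le1 .
$$
If moreover $\psi$ satisfies (E), and either $s\le1$ or $r=2$, then
$$
\mathcal E\big(M^1_{0,n+s},\Sigma_N(\mathbb D_\Omega)\big)_Y\asymp N^{-\min(s,1)/2}.
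$$

**Remark 13.** With moving Gaussian windows and the profile $e^{iu}$, every $\Psi_{a,\xi}$ is a single neuron. Lemma 2 then gives the rate $N^{-1/2}$ already for $s_1=s=0$. For free profiles, fixing the window thus costs exactly one order, which can be paid in smoothness or in spatial decay. The extremal signals are located at distance about $\sqrt N$ and oscillate with frequency about $\sqrt N$ in a direction perpendicular to their position.

## 5 Characterization of the Windows That Can Be Kept Fixed

We now use one centre and measure errors in $L^2(\mathbf R^d)$. A positive, radial, log-concave, integrable window has the form
$$
\phi(x)=e^{-U(|x|)},\qquad U:[0,\infty)\to\mathbf R\ \text{ convex, nondecreasing and nonconstant.} \tag{5.1}
$$
No further smoothness is assumed.

**Proposition 14.** Assume (5.1), and suppose that $U'(\rho)\asymp\rho^{\alpha-1}$ for large $\rho$, where $\alpha\ge2$. Let $\mathcal B$ be a family of functions supported in a common ball, with a common Lipschitz constant. For every $\varepsilon>0$ there is $C_\varepsilon$ such that
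$$
\operatorname{dist}_{L^2}(T_a\beta,\mathcal R_N)\le\varepsilon\qquad\text{whenever }\beta\in\mathcal B\text{ and }N\ge C_\varepsilon\langle a\rangle^{(d-1)(\alpha-2)/2}.
$$

*Proof.* For $a$ in a bounded set, the targets form a relatively compact subset of $L^2$. Polynomials times $\phi$ are dense in $L^2$, because $\phi$ is positive and decays at least exponentially. Every polynomial is a finite sum of ridge functions. This settles bounded $a$. After a rotation, we may therefore assume that $a=Re_1$ with $R$ large. Put $L=R^{\alpha/2-1}\ge1$.

*Step 1: Decomposition into narrow cones.* Take $\chi_0\in C_c^\infty(\mathbf R^{d-1})$ whose integer translates sum to $1$. Write $T_a\beta=\sum_kf_k$, where
$$
f_k(x)=\chi_0(LRx'/x_1-k)\,T_a\beta(x),\qquad k\in\mathbf Z^{d-1}.
$$
Only indices $|k|\le CL$ occur. For each of them, use orthonormal coordinates $(t,v)\in\mathbf R\times\mathbf R^{d-1}$ whose positive $t$-axis passes through $(R,k/L)$. Then $f_k$ is bounded by $C$, is $CL$-Lipschitz, and is supported in $|t-R|\le C$, $|v|\le C/L$.

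*Step 2: Approximation on the slices.* For $|t-R|\le C$, put
$$
w_t(y)=\exp\Big(U(t)-U\big(\sqrt{t^2+|y|^2/L^2}\big)\Big),\qquad y\in\mathbf R^{d-1}.
$$
We have $U'(\rho)\ge cL^2\rho$ for all $\rho\ge R/2$, and $U'(\rho)\le CL^2\rho$ for $R/2\le\rho\le2R$. It follows that $w_t(y)\le e^{-2c_1|y|^2}$ for some $c_1>0$. It also follows that $\log w_t$ is Lipschitz on bounded sets, uniformly in $t$ and $R$.

The functions $y\mapsto f_k(t,y/L)/w_t(y)$ thus have a common compact support and a common Lipschitz constant. Polynomials times $e^{-c_1|y|^2}$ are dense in $C_0(\mathbf R^{d-1})$. By the Arzelà–Ascoli theorem, there is a finite list of polynomials, independent of $R,k,t,\beta$, such that for each $t$ some member $q_t$ satisfies
$$
|f_k(t,y/L)/w_t(y)-q_t(y)|\le\varepsilon e^{c_1|y|^2}\qquad\text{for all }y .
$$
Choosing the first such member makes $t\mapsto q_t$ measurable. Let $K$ bound the degrees in the list, and put
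$$
g_k=\mathbf 1_{\{|t-R|\le C\}}\,q_t(Lv)\,w_t(Lv)=\phi(x)\sum_{|\mu|\le K}h_\mu(t)v^\mu .
$$
The functions $h_\mu$ are bounded and compactly supported, and
$$
|f_k-g_k|\le\varepsilon\,e^{-c_1L^2|v|^2}\,\mathbf 1_{\{|t-R|\le C\}}.
$$

*Step 3: Summation of the errors.* The last estimate gives $\sum_k\|f_k-g_k\|_1\le C\varepsilon$. The errors vanish for $|x|<R/2$. The axes make pairwise angles at least $c/(LR)$. So for $|x|\ge R/2$ and $j\ge1$, at most $Cj^{d-1}$ axes pass within $j/L$ of $x$. Hence $\sum_k|f_k-g_k|\le C\varepsilon$ pointwise. The two bounds imply
$$
\Big\|T_a\beta-\sum_kg_k\Big\|_2\le C\varepsilon .
$$

*Step 4: Counting ridge functions.* We claim that each $\phi\,h_\mu(t)v^\mu$ is an $L^2$ limit of elements of $\mathcal R_{2^K}$. By density we may assume that $h_\mu\in C_c^\infty$. Choose $H$ with $H^{(|\mu|)}=h_\mu$. Then
$$
h_\mu(t)v^\mu=\partial_\eta^\mu\big|_{\eta=0}H(t+\eta\cdot v).
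$$
The corresponding difference quotients are sums of at most $2^{|\mu|}$ ridge functions, and they are bounded by $\|h_\mu\|_\infty|v|^{|\mu|}$. Dominated convergence proves the claim. In total we have used at most $C_\varepsilon L^{d-1}$ ridge functions. ∎

**Theorem 15 (Gaussian Decay Is Necessary and Sufficient).** Assume (5.1), and let $s>0$. The following are equivalent.

(i) $\mathcal E(M^1_{0,s},\mathcal R_N)_{L^2}\to0$ as $N\to\infty$.

(ii) For every $\beta\in C_c^\infty$, $\ \sup_a\operatorname{dist}_{L^2}(T_a\beta,\mathcal R_N)\to0$ as $N\to\infty$.

(iii) $U(R)\asymp R^2$ as $R\to\infty$.

*Proof.* By convexity, $U(R)-U(0)\le RU'(R)\le U(2R)-U(R)$. So (iii) is equivalent to $U'(R)\asymp R$.

*(iii) implies (i).* Let $\|f\|_{M^1_{0,s}}\le1$. By (2.1) and Fourier inversion,
$$
f=\sum_a\int c_a(\xi)\,T_a(e^{i\xi\cdot x}\tilde\chi)\,d\xi,\qquad\sum_a\int|c_a(\xi)|\langle\xi\rangle^sd\xi\le C,
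$$
where now $c_a=(2\pi)^{-d}\widehat{\chi T_{-a}f}$. Discarding $|\xi|>\lambda$ costs $C\lambda^{-s}$. By Maurey's lemma [15, 3], the remainder lies within $CK^{-1/2}$ of a combination of $K$ atoms with $|\xi|\le\lambda$, whose coefficients have $\ell^1$ norm at most $C$.

Proposition 14 with $\alpha=2$ approximates each of these atoms to accuracy $\varepsilon$, using a number of ridge functions that depends only on $\varepsilon$ and $\lambda$. The total error $C(\lambda^{-s}+K^{-1/2}+\varepsilon)$ is thus achieved with a width independent of $f$.

*(i) implies (ii).* The norm of $M^1_{0,s}$ is translation invariant.

*(ii) implies (iii).* Suppose that (iii) fails, and let $L\ge1$ be arbitrary. We show that Proposition 7 or Proposition 8 applies with this $L$. Their constants depend only on $d$, so (ii) then fails for $\beta_1$ or for $\beta_2$.

*Case 1: $\liminf U'(R)/R=0$.* Put $\varepsilon=1/(5L^2)$, and choose $R_0\ge4L$ with $U'(2R_0)\le\varepsilon R_0$. The interval $[R_0,2R_0]$ contains at least $R_0/(4L)$ nonoverlapping intervals $[R-L,R+L]$. On one of them, $U'$ increases by at most $4L\varepsilon$.

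Let $a=Re_1$ and $\kappa=U'(R)e_1$. Arguing as in (3.7), for $|h|\le L$ we get
$$
0\le U(|a+h|)-U(R)-\kappa\cdot h\le4L^2\varepsilon+\tfrac12L^2\varepsilon\le1 .
$$
So Proposition 7 applies.

*Case 2: $\limsup U'(R)/R=\infty$.* Let $\varepsilon>0$ be small in terms of $L$, and choose $R_0\geq d+12$ with $U'(R_0)\ge R_0/\varepsilon$. The nonincreasing function $1/U'$ has variation at most $\varepsilon/R_0$ on $[R_0,2R_0]$. So its variation is at most $C\varepsilon/R_0^2$ on some subinterval $[R-3,R+3]$. On that subinterval, $W=R/U'$ is at most $2\varepsilon$ and has variation at most $C\varepsilon/R$.

Apply the weak type $(1,1)$ inequality to the maximal function of the measure $|dW|$ restricted to this subinterval. It gives a set $I\subset[R-1,R+1]$ of measure at least $1$ such that
$$
|W(\rho+\tau)-W(\rho)|\le C\varepsilon|\tau|/R\qquad(\rho\in I,\ |\tau|\le1).
$$
For $\rho\in I$ we have $\ell_\rho=LW(\rho)\le2L\varepsilon\le1/(16L)$. If $|\tau|\le\ell_\rho\sqrt L$, then
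$$
|W(\rho+\tau)-W(\rho)|\le C\varepsilon L^{3/2}W(\rho)\le W(\rho)/2 .
$$
Consequently
$$
|U'(\rho+\tau)-U'(\rho)|=\frac{R\,|W(\rho+\tau)-W(\rho)|}{W(\rho)W(\rho+\tau)}\le\frac{2C\varepsilon L^2|\tau|}{\ell_\rho^2}\le\frac{|\tau|}{8\ell_\rho^2}.
$$
So (3.6) holds and Proposition 8 applies. ∎

**Theorem 16 (Curse of Dimensionality).** Let $\phi=e^{-\langle x\rangle^\alpha}$ with $\alpha>0$ and $\alpha\ne2$. There are $\beta\in C_c^\infty$ and $c>0$ such that
$$
\operatorname{dist}_{L^2}(T_a\beta,\mathcal R_N)\ge c\qquad\text{whenever }1\le N\le c|a|^{(d-1)|\alpha-2|/2}. \tag{5.2}
$$
For $\alpha>2$ the exponent is sharp. Moreover, for all $0<p,q\le\infty$ and $s_1,s_2\ge0$,
$$
\mathcal E\big(M^{p,q}_{v_{s_1}\otimes v_{s_2}},\mathcal R_N\big)_{L^2}\ge c'N^{-\frac{2s_1}{(d-1)|\alpha-2|}}, \tag{5.3}
$$
with $c'>0$ independent of $N$.

*Proof.* Let $R=|a|$. By taking $c$ small we may assume that $R$ is large.

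Suppose that $\alpha<2$. The Hessian of $V=\langle x\rangle^\alpha$ is $O(R^{\alpha-2})$ on $B(a,R/2)$. So Proposition 7 applies with $\kappa=\nabla V(a)$ and $L=c_1R^{1-\alpha/2}$, for small $c_1$.

Suppose that $\alpha>2$. Rotate $a$ to $Re_1$, and take $L=c_1R^{\alpha/2-1}$. On $[R-2,R+2]$ we have $U'\asymp R^{\alpha-1}$ and $U''\asymp R^{\alpha-2}$. Hence $\ell_\rho\asymp c_1R^{1-\alpha/2}$, and both $L\ell_\rho$ and $\ell_\rho^2U''$ are $O(c_1^2)$. For small $c_1$, (3.6) holds with $I=[R-1,R+1]$, and Proposition 8 gives (5.2). Sharpness follows from Proposition 14.

Finally, $T_a\beta$ has (quasi-)norm at most $C\langle a\rangle^{s_1}$. Taking $|a|$ to be a large constant multiple of $N^{2/((d-1)|\alpha-2|)}$ proves (5.3). ∎

We do not know whether the exponent in (5.2) is sharp for $\alpha<2$.

**Remark 17.** Theorems 15 and 16 concern one centre. When $\Omega$ has interior points, the order of decay no longer decides the matter among positive windows. Here are two positive Schwartz windows, both with exponential decay.

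(1) Let $\phi(x)=\exp(-\sum_iV_0(x_i))$, where $V_0$ is smooth and convex and $V_0(u)=|u|$ for $|u|\ge1$. Let $\Omega$ be bounded. On arbitrarily large balls deep in the positive orthant, $\phi$ and all $T_y\phi$ with $y\in\Omega$ are multiples of one exponential. Proposition 7 then gives $\mathcal E(M^1_{0,s},\mathcal R_N(\Omega))_{L^2}\ge c_s>0$ for all $N$. So (1.2) with $r=2$ fails for this positive log-concave window, for every bounded $\Omega$ and every activation.

(2) Let $\phi=(1-\Delta)^{-1}e^{-|x|^2/2}$, and let $y$ be an interior point of $\Omega$. The Gaussian centred at $y$ is a limit in the Schwartz class of combinations of $2d+1$ translates of $\phi$ with centres in $\Omega$. So the conclusion of Theorem 9(a), and in particular (1.2), holds for this window and every $\psi\in W^{n,\infty}(\mathbf R)$ satisfying (E).

## Appendix A. Exponential Tails of the Windowed Activation

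**Lemma 18.** Let $\varphi(u)=e^{-u^2/2}$ and $t\in\mathbf R$. Suppose that $\sigma$ is Lipschitz, that its derivatives of orders $1,\dots,n$ are bounded, and that $\limsup_{|u|\to\infty}|\sigma(u)|>0$. Then $\psi=\sigma\,\varphi(\cdot-t)$ satisfies (E).

*Proof.* Choose $|b_k|\to\infty$ with $|\sigma(b_k)|\ge c$, and put $B_k=b_k-t$. We may assume $|B_k|\ge1$. Then
$$
\frac{\psi(b_k-u/B_k)}{\psi(b_k)}=\frac{\sigma(b_k-u/B_k)}{\sigma(b_k)}\;e^{-u^2/(2B_k^2)}\;e^u .
$$
Each of the first two factors is $1+O(|u|/|B_k|)$, and its derivatives of orders $1,\dots,n$ are $O(1/|B_k|)$ uniformly in $u$. The Leibniz rule gives both the convergence and the bound required in (E). ∎

The lemma covers the logistic function, $\tanh$ and softplus for every $n$. For $n\le1$ it covers the ramp and the ReLU, and hence the architecture used in the experiments of [1].
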